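# A Short Proof of the Transolver-GMsFEM Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale solvers for high-contrast PDEs can be accelerated by predicting their local spectral bases with a neural network. Rudikov et al. [2026] bound the energy error of such a solver by a GMsFEM term plus a multiple of the square root of the subspace loss. Their theorem concerns the linear steady problem with an exact partition of unity whose gradients are $O(1/H)$. It assumes constant reproduction, a Rayleigh bound and a spectral gap.

We give a short proof with the same assumptions and constants. It keeps the spectral coefficients of the solution and replaces each eigenvector by its projection onto the predicted space. Pythagoras' theorem and Cauchy–Schwarz then replace the perturbation theory of projectors.

The constant $C_0$ in the GMsFEM term comes from an interpolation estimate that the source quotes. Our proof covers every $C_0$ for which that estimate holds. We also prove the bound without it, for an explicit $C_0$ that is independent of the coarse grid but depends on the fine mesh size $h$. A two-dimensional example shows that a $C_0$ valid for all coarse grids and all coefficients with values in $\{1,2\}$ must grow at least like $1/h$.

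## 1 Introduction

Flow and heat transfer in heterogeneous media lead to elliptic equations whose coefficients vary on many scales. The Generalized Multiscale Finite Element Method (GMsFEM) of Efendiev et al. [2011, 2013] approximates them using a few local eigenvectors per coarse node. Rudikov et al. [2025] proposed learning the span of these eigenvectors with a subspace alignment loss. Rudikov et al. [2026], called *the source* below, extended this approach to irregular grids and proved an error bound in terms of the loss (Theorem 6.1, restated as Theorem E.11).

The source's proof passes through three lemmas and two propositions. It studies the difference $P_i-\widetilde P_i$ of the exact and predicted projectors, using a trace identity, principal angles, subtraction of local means and a weighted Poincaré inequality. Liu et al. [2026] also estimate a difference of projectors, in their analysis of learned Schwarz preconditioners.

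We avoid this operator by approximating $u$ locally with $\widetilde P_iP_iu$ instead of $\widetilde P_iu$. The ingredients have precedents. Wang et al. [2026, Proposition 3.3] project exact local components onto learned spaces in a nonoverlapping method. Yang et al. [2026] define a subspace loss through the residuals of projected eigenvectors. The overlap argument belongs to the partition of unity method of Melenk and Babuška [1996] and is also used in the source.

The first term of the bound needs separate attention, because the source takes it from an interpolation estimate attributed to Efendiev et al. [2011]. Later convergence analyses add Steklov modes [Li, 2018] or Dirichlet modes [Abreu et al., 2019] to the Neumann eigenvectors. In the continuous setting, Ye [2026] shows that deterministic local constructions with fixed radii and fixed local dimension cannot converge uniformly over rough coefficients. We therefore do not invoke the quoted estimate as a known result.

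The contributions, in the setting of Sections 2–5, are:

- **Short proof:** Under the source's assumptions, one local and one global chain of inequalities give its bound with its constants. No lemma of the source is cited in the proof.
- **Explicit first term:** The bound holds without the quoted estimate for an explicit $C_0$ that depends on the fine grid but not on the coarse grid.
- **Limit on the first term:** For every number of local basis functions, a layered two-dimensional example shows that $C_0$ cannot be uniform in the coefficient and in both grids. This is an elementary, fully discrete instance of the obstruction found by Ye [2026].

## 2 Problem Statement and Motivation

Let $\mathcal D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain, let $f\in L^2(\mathcal D)$, and let $\kappa$ be bounded above and below by positive constants. The model problem is

$$-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D .$$

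Let $V$ be the space of continuous piecewise linear functions on a fine grid $\mathcal T^h$ with zero boundary values. Put

$$a(v,w)=\int_{\mathcal D}\kappa\nabla v\cdot\nabla w,\qquad \|v\|_V^2=a(v,v)\qquad (v,w\in H^1(\mathcal D)).$$

As in the source, $u\in V$ denotes from now on the solution of $a(u,v)=\int_{\mathcal D} fv$ for all $v\in V$. The question is how well $u$ is approximated when the local eigenvectors are replaced by predictions.

## 3 Preliminaries

The fine grid refines a structured coarse grid of size $H$ with $N_c$ nodes. The neighborhood $\omega_i$ is the connected union of the coarse cells that meet at node $i$. Almost every point lies in at most $\kappa_{\rm ov}=2^d$ neighborhoods. We write

$$a_i(v,w)=\int_{\omega_i}\kappa\nabla v\cdot\nabla w,\qquad s_i(v,w)=\int_{\omega_i}\kappa vw,$$

with associated seminorm $\|\cdot\|_{a,i}$ and norm $\|\cdot\|_{s,i}$.

Let $C_F$ and $\mu_h$ be the best constants in the Friedrichs and inverse inequalities

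$$\|v\|_{L^2(\mathcal D)}\le C_F\|v\|_V\quad(v\in V),\qquad 
\int_T\kappa|\nabla g|^2\le\mu_h^2\int_T\kappa g^2\quad(T\in\mathcal T^h,\ g\text{ affine}). \tag{1}$$

Neither involves the coarse grid. If $\kappa\ge1$ is constant on each element of a shape-regular, quasi-uniform fine grid, then $C_F\mu_h=O(1/h)$ independently of the contrast.

## 4 Offline GMsFEM

### 4.1 Local Spectral Problem

Let $V^h(\omega_i)$ be the fine space on $\omega_i$ without boundary conditions, and let $1\le L<\dim V^h(\omega_i)$. Choose an $s_i$-orthonormal basis $(\phi_{ik})_k$ of this space with

$$a_i(\phi_{ik},v)=\lambda_{ik}\,s_i(\phi_{ik},v)\quad(v\in V^h(\omega_i)),\qquad 0=\lambda_{i1}<\lambda_{i2}\le\cdots .$$

The vector $\phi_{i1}$ is constant. Set $W_i=\operatorname{span}\{\phi_{ik}:k\le L\}$ and $\Lambda_0^*=H^2\min_i\lambda_{i,L+1}$.

The prediction is an $L$-dimensional space $\widetilde W_i\subset V^h(\omega_i)$, with $s_i$-orthonormal basis $(\widetilde\phi_{im})_m$ and $s_i$-orthogonal projector $\widetilde P_i$. Its quality is measured by

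$$\mathcal L^{(i)}=L-\sum_{k,m=1}^L s_i(\phi_{ik},\widetilde\phi_{im})^2,\qquad \mathcal L_{\max}=\max_i\mathcal L^{(i)} .$$

### 4.2 Global Coupling

Let $(\chi_i)$ be a Lipschitz partition of unity with

$$\operatorname{supp}\chi_i\subset\overline{\omega_i},\qquad 0\le\chi_i\le1,\qquad|\nabla\chi_i|\le C_\chi/H, \tag{2}$$

where $C_\chi$ is independent of the coarse grid. The trial spaces and the interpolant are

$$V_{\rm off}=\sum_i\chi_iW_i,\qquad \widetilde V_{\rm off}=\sum_i\chi_i\widetilde W_i,\qquad I_{\rm ms}u=\sum_i\sum_{k\le L}s_i(u,\phi_{ik})\,\chi_i\phi_{ik}.$$

The source assumes a conforming boundary treatment and defines $\widetilde u_{\rm ms}$ as the Galerkin projection of $u$ onto $\widetilde V_{\rm off}$. We use only the resulting property

$$\|u-\widetilde u_{\rm ms}\|_V=\min_{v\in\widetilde V_{\rm off}}\|u-v\|_V. \tag{3}$$

In Theorem 5.4, the sums over $i$ may run over all coarse nodes or only over the interior ones.

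## 5 Theoretical Guarantees

The following are the source's Assumptions E.1–E.3. Their constants are bounded independently of $i$, $H$ and $N_c$.

**Assumption 5.1** (constant reproduction). Each $\widetilde W_i$ contains the constants.

**Assumption 5.2** (Rayleigh bound). $\|g\|_{a,i}^2\le\Lambda_0^{(i)}H^{-2}\|g\|_{s,i}^2$ for all $g\in W_i+\widetilde W_i$.

**Assumption 5.3** (spectral gap). $\lambda_{i2}^{-1}\le C_{P,0}H^2$ for all $i$.

The source sets $C^2=\max_i2C_{P,0}(\Lambda_0^{(i)}+C_\chi^2)$. It defines $C_0$ as the constant in its estimate (16), which reads

$$\|u-I_{\rm ms}u\|_V\le C_0\frac{H}{\sqrt{\Lambda_0^*}}\|f\|_{L^2(\mathcal D)}. \tag{4}$$

**Theorem 5.4** (error bound). *Under (2), (3) and Assumptions 5.1–5.3,*

$$\boxed{\ \|u-\widetilde u_{\rm ms}\|_V\le C_0\frac{H}{\sqrt{\Lambda_0^*}}\|f\|_{L^2(\mathcal D)}+\kappa_{\rm ov}\,C\sqrt{\mathcal L_{\max}}\,\|u\|_V\ } \tag{5}$$

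*holds in each of the following cases:*

*(a) $C_0$ is any constant for which (4) holds;*

*(b) $C_0=C_F\mu_h$, whether or not (4) holds. This constant is independent of $H$ and $N_c$.*

Part (a) is the source's Theorem E.11 with identical constants. Part (b) supplies constants independent of $H$ and $N_c$, as its Theorem 6.1 asserts, without assuming (4). Both are proved in Appendix A.

The constant in (b) is crude, since it comes from comparison with the zero function. The next result shows that its order $1/h$ is nevertheless necessary in general. This result is not used to prove Theorem 5.4.

**Proposition 5.5** (dependence on the fine grid). *Let $\mathcal D=(0,1)^2$ and $L\ge1$. There are $c,c'>0$, depending only on $L$, with the following property. Take uniform grids with $1/H\in\{4,8,12,\dots\}$ and $h=H/(12L)$, the bilinear partition of unity, and $\widetilde W_i=W_i$. Then there are a coefficient $\kappa\in\{1,2\}$, constant on fine elements, and a source term $f\ne0$ such that Assumptions 5.1–5.3 hold uniformly in $H$ and*

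$$\|u-v\|_V\ge c\,\|f\|_{L^2(\mathcal D)}\qquad\text{for all }v\in V_{\rm off}.$$

*For these data, each of (4) and (5) forces $C_0\ge c'/h$.*

The proof is in Appendix B.

## 6 Conclusion

Under the source's assumptions, the prediction term of the Transolver-GMsFEM bound follows from an eigenvector expansion and Cauchy–Schwarz. The first term holds with every constant admissible in (4), and always with the constant $C_F\mu_h$. It does not give a convergence rate in $H$ that is uniform in the fine grid and the coefficient: that stronger reading is false. As in the source, the analysis does not cover predicted partitions of unity, online enrichment, or nonlinear and time-dependent problems.

## References

E. Abreu, C. Diaz, and J. Galvis. A convergence analysis of generalized multiscale finite element methods. *arXiv:1901.01134*, 2019.

Y. Efendiev, J. Galvis, and X.-H. Wu. Multiscale finite element methods for high-contrast problems using local spectral basis functions. *Journal of Computational Physics*, 230(4):937–955, 2011.

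Y. Efendiev, J. Galvis, and T. Y. Hou. Generalized multiscale finite element methods (GMsFEM). *Journal of Computational Physics*, 251:116–135, 2013.

G. Li. On the convergence rates of GMsFEMs for heterogeneous elliptic problems without oversampling techniques. *arXiv:1802.08873*, 2018.

Y. Liu, T. S. Au Yeung, E. T. Chung, and S. See. Graph-based meshfree multi-scale coarse space approximation for two-level Schwarz methods. *arXiv:2603.26149*, 2026.

J. M. Melenk and I. Babuška. The partition of unity finite element method: Basic theory and applications. *Computer Methods in Applied Mechanics and Engineering*, 139:289–314, 1996.

A. Rudikov, V. Fanaskov, S. Stepanov, B. Shan, E. Muravleva, Y. Efendiev, and I. Oseledets. Locally subspace-informed neural operators for efficient multiscale PDE solving. *arXiv:2505.16030*, 2025.

A. Rudikov, S. Stepanov, V. Fanaskov, E. Chung, E. Muravleva, and I. Oseledets. Transolver-GMsFEM: A hybrid framework for high-contrast multiscale PDEs on irregular grids. *NeurIPS*, 2026.

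Y. Wang, C. X. Kong, and G. Lin. Multiscale LegONet: Learning coefficient-dependent local spaces for composable multiscale finite elements with localized error bounds. *arXiv:2611.13515*, 2026.

Z. Yang, T. Du, and L. Liu. Learning Laplacian eigenspace with mass-aware neural operators on point clouds. *arXiv:2605.24390*, 2026.

C. Ye. An order-one lower bound on the error of scalable generalized multiscale finite element space constructions. *arXiv:2607.13888*, 2026.

## A Proof of Theorem 5.4

### A.1 Local and global estimates

**Local estimate.** Put $r_{ik}=\phi_{ik}-\widetilde P_i\phi_{ik}\in W_i+\widetilde W_i$ for $k\le L$. Pythagoras' theorem gives $\|r_{ik}\|_{s,i}^2=1-\sum_m s_i(\phi_{ik},\widetilde\phi_{im})^2$, and these numbers sum to $\mathcal L^{(i)}$. By the product rule, (2) and Assumptions 5.2–5.3,

$$\eta_i^2:=\sum_{k=2}^L\frac{\|\chi_ir_{ik}\|_V^2}{\lambda_{ik}}
\le\sum_{k=2}^L\frac{2(\Lambda_0^{(i)}+C_\chi^2)}{H^2\lambda_{ik}}\|r_{ik}\|_{s,i}^2
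\le C^2\mathcal L_{\max}. \tag{6}$$

**Global estimate.** Expand $u|_{\omega_i}=\sum_kc_{ik}\phi_{ik}$, so that $\|u\|_{a,i}^2=\sum_k\lambda_{ik}c_{ik}^2$. Keep these coefficients and set

$$v=\sum_i\sum_{k\le L}c_{ik}\,\chi_i\widetilde P_i\phi_{ik}\in\widetilde V_{\rm off}.$$

Assumption 5.1 gives $r_{i1}=0$, so $I_{\rm ms}u-v=\sum_i\sum_{k=2}^Lc_{ik}\chi_ir_{ik}$. Therefore

$$\|I_{\rm ms}u-v\|_V^2
\le\kappa_{\rm ov}\sum_i\Big\|\sum_{k=2}^Lc_{ik}\chi_ir_{ik}\Big\|_V^2
\le\kappa_{\rm ov}\sum_i\eta_i^2\|u\|_{a,i}^2
\le\kappa_{\rm ov}^2\max_i\eta_i^2\,\|u\|_V^2. \tag{7}$$

The first and last steps hold because almost every point lies in at most $\kappa_{\rm ov}$ neighborhoods. The middle step is the triangle inequality followed by Cauchy–Schwarz with weights $\lambda_{ik}$.

Combining (3), (6) and (7) gives

$$\|u-\widetilde u_{\rm ms}\|_V\le\|u-v\|_V\le\|u-I_{\rm ms}u\|_V+\kappa_{\rm ov}C\sqrt{\mathcal L_{\max}}\,\|u\|_V,$$

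which proves (a). ∎

### A.2 The explicit constant

By (1), $\|u\|_V^2=\int fu\le C_F\|f\|_{L^2}\|u\|_V$, and every local eigenvalue is at most $\mu_h^2$. Taking $v=0$ in (3), as in Ye [2026, Remark 2.4], we obtain

$$\|u-\widetilde u_{\rm ms}\|_V\le\|u\|_V\le C_F\|f\|_{L^2}\le C_F\mu_h\frac{H}{\sqrt{\Lambda_0^*}}\|f\|_{L^2},$$

which proves (b). ∎

*Remark A.1 (fewer assumptions).* Inequality (7) uses only Assumption 5.1 and the supports of the $\chi_i$. Hence

$$\|u-\widetilde u_{\rm ms}\|_V\le\|u-I_{\rm ms}u\|_V+\kappa_{\rm ov}\max_i\eta_i\,\|u\|_V$$

holds without Assumptions 5.2–5.3 and without the gradient bound in (2).

*Remark A.2 (the interpolation estimate).* When the sums run over all nodes, (4) itself holds with a constant independent of the coarse grid. In that case $u-I_{\rm ms}u=\sum_i\chi_it_i$ with $t_i=\sum_{k>L}c_{ik}\phi_{ik}$. These tails satisfy $\|t_i\|_{a,i}\le\|u\|_{a,i}$ and $\|t_i\|_{s,i}\le H\|u\|_{a,i}/\sqrt{\Lambda_0^*}$. The product rule and the overlap count give

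$$\|u-I_{\rm ms}u\|_V\le\kappa_{\rm ov}\Big(1+\frac{C_\chi}{\sqrt{\Lambda_0^*}}\Big)\|u\|_V .$$

Since $\sqrt{\Lambda_0^*}\le H\mu_h$ and $h\le H$, this yields (4) with $C_0=\kappa_{\rm ov}C_F(\mu_h+C_\chi/h)$.

## B Proof of Proposition 5.5

We construct a solution with a kink in a fixed fraction of the coarse cells, and show that the trial space cannot reproduce the kink.

### B.1 Setup

Cut the fine squares of side $h$ along parallel diagonals. Let $\kappa=\kappa(x_1)$ equal $1$ on the left half of every coarse cell and $2$ on the right half. Set

$$y(t)=\frac43\int_0^t\kappa(\tau)^{-1}\,d\tau .$$

This function has slopes $4/3$ and $2/3$ and fixes every multiple of $H$.

Fix $g\in C_c^\infty(\mathcal D)$ with $g(x)=x_1$ on $Q=[1/4,3/4]^2$. Let $u\in V$ have nodal values $g(y(x_1),x_2)$. Then $u=y(x_1)$ on $Q$.

Let $z_p$ be the hat function at an interior fine node $p$, and let $\kappa_-$ and $\kappa_+$ be the values of $\kappa$ to its left and right. Then

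$$a(u,z_p)=\sum_\pm\kappa_\pm\big(u(p)-u(p\pm he_1)\big)+\frac{\kappa_-+\kappa_+}{2}\sum_\pm\big(u(p)-u(p\pm he_2)\big).$$

Since $\kappa_\pm\big(y(p_1\pm h)-y(p_1)\big)=\pm4h/3$, the first-order Taylor terms of $g$ cancel. Thus $|a(u,z_p)|\le C_gh^2$, and for all $z\in V$,

$$|a(u,z)|\le C_gh^2\sum_p|z(p)|\le C_g'\|z\|_{L^2(\mathcal D)},$$

with constants depending only on $g$. By the Riesz representation theorem, $u$ is the fine-grid solution for some $f\in V$ with $0<\|f\|_{L^2}\le C_g'$.

### B.2 Local obstruction

Let $K\subset Q$ be a coarse cell. The four neighborhoods containing $K$ are translates of one another, together with their meshes and coefficients. They therefore have the same eigenvalues $\lambda_k$.

Let $Z_K$ be the span of all products $q\phi|_K$, where $q$ is a bilinear polynomial and $\phi$ is an eigenvector of one of these neighborhoods with eigenvalue at most $\lambda_L$. This space contains the constants and $V_{\rm off}|_K$.

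We claim that no member of $Z_K$ agrees with $y(x_1)$ at all fine nodes of $K$. Suppose otherwise. At those nodes we then have

$$y-b=\sum_jq_j\phi_j, \tag{8}$$

where $b$ and the $q_j$ are bilinear and each $\phi_j$ has its eigenvalue in $\{\lambda_2,\dots,\lambda_L\}$.

Identify a grid function $w$ with its piecewise linear interpolant, and define

$$(T_\lambda w)(p)=\int\nabla w\cdot\nabla z_p-\lambda\int wz_p=\sum_{|\alpha|_\infty\le h}t_\alpha\, w(p+\alpha).$$

The coefficients $t_\alpha$ do not depend on $p$, and their sum is $-\lambda h^2$. These operators commute with grid translations and with each other.

Let $R$ be the left or right half of $K$. Since $\kappa$ is constant on $R$, an eigenvector $\phi$ with eigenvalue $\lambda$ satisfies $T_\lambda\phi=0$ at the interior nodes of $R$. At those nodes, for any polynomial $q$,

$$T_\lambda(q\phi)=\sum_\alpha t_\alpha\,\big(q(\cdot+\alpha)-q\big)\,\phi(\cdot+\alpha).$$

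The right side consists of translates of $\phi$ multiplied by polynomials of lower total degree. A bilinear $q$ has degree at most two, so $T_\lambda^3(q\phi)=0$ at the nodes of $R$ at distance at least $3h$ from $\partial R$.

Put $S=\prod_{k=2}^LT_{\lambda_k}^3$, which is the identity if $L=1$. By (8), $S(y-b)=0$ at the nodes of $R$ at distance at least $3(L-1)h$ from $\partial R$. Since $R$ has width $6Lh$ and height $12Lh$, these nodes include the four corners of a fine square.

On $R$, the function $y-b$ equals a bilinear polynomial $w$. Each $T_{\lambda_k}$ with $k\ge2$ maps bilinear polynomials to bilinear polynomials, and multiplies the top-degree part by $-\lambda_kh^2\ne0$. Hence $S$ is injective on bilinear polynomials. The bilinear polynomial $Sw$ vanishes at the corners of a fine square, so $Sw=0$ and $w=0$.

Thus $y$ equals the same polynomial $b$ on both halves of $K$. This contradicts the kink of $y$ and proves the claim.

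### B.3 Global lower bound

Rescale $K$ to the unit square. The space $Z_K$ becomes a finite-dimensional space that depends only on $L$ and contains the constants. Up to an additive constant, $u|_K$ becomes $H$ times a fixed function outside that space. The Dirichlet energy is invariant under dilation in two dimensions, so there is $\delta=\delta(L)>0$ with

$$\int_K\kappa|\nabla(u-v)|^2\ge\delta^2H^2\qquad(v\in V_{\rm off}).$$

Summing over the $1/(4H^2)$ coarse cells in $Q$ gives

$$\|u-v\|_V\ge\delta/2\ge c\|f\|_{L^2},\qquad c=\delta/(2C_g').$$

After rescaling, only finitely many local eigenproblems occur. Hence the numbers $H^2\lambda_{ik}$, $2\le k\le L+1$, lie between positive constants depending only on $L$. Since $\widetilde W_i=W_i$, Assumptions 5.1–5.3 hold uniformly and $\mathcal L_{\max}=0$.

Both $I_{\rm ms}u$ and $\widetilde u_{\rm ms}$ belong to $V_{\rm off}$. Each of (4) and (5) therefore implies

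$$C_0\ge\frac{c\sqrt{\Lambda_0^*}}{H}=\frac{c\sqrt{\Lambda_0^*}}{12Lh}\ge\frac{c'}{h}.\qquad ∎$$

*Remark B.1 (implementation).* The obstruction uses only nodal values in cells away from $\partial\mathcal D$. It persists if the products $\chi_i\phi_{ik}$ are replaced by their fine-grid interpolants, or are modified in the boundary cells to impose the Dirichlet condition.
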